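# A SHORT PROOF OF THE ITERATION BOUND OF A KERNEL-BASED FULL-NEWTON STEP ALGORITHM FOR THE $P_*(\kappa)$-HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhong, Wu and Zhu (J. Nonlinear Funct. Anal. Article ID 1, 2023) proposed a full-Newton step interior-point algorithm for the $P_*(\kappa)$-horizontal linear complementarity problem. Their main theorem bounds the number of iterations by $O((3+4\kappa)\sqrt n\log(n\mu^0/\varepsilon))$ for a strictly feasible starting point in a prescribed neighborhood of the central path. We give a short, self-contained proof of this theorem, with the same algorithm, neighborhood and parameters. The proof expands the two scaled new iterates about their midpoint, after which one inequality yields both strict feasibility and quadratic convergence. We also show by an example that a lemma in the original proof is false as stated. Our argument does not use it.

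**Keywords.** Full-Newton step; Horizontal linear complementarity problem; Interior-point method; Iteration bound; Kernel function.

## 1. INTRODUCTION

Let $Q,R\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,s\in\mathbb R^n$ with

$$Qx+Rs=q,\qquad xs=0,\qquad x,s\ge0, \tag{P}$$

the product $xs$ being taken componentwise. The case $R=-I$ is the standard linear complementarity problem (LCP). We assume throughout that $\{Q,R\}$ is a $P_*(\kappa)$-pair for some $\kappa\ge0$, that is,

$$Qa+Rb=0\quad\Longrightarrow\quad a^Tb+4\kappa\sum_{i:\,a_ib_i>0}a_ib_i\ge0. \tag{1.1}$$

Interior-point methods (IPMs) for $P_*(\kappa)$ problems go back to Kojima et al. [5]. Roos et al. [8] analyzed full-Newton step methods for linear optimization, and Darvay [2] introduced a variant based on the square root of the centering equation. Full-Newton step and related methods for $P_*(\kappa)$ problems were studied by Asadi and Mansouri [1] and by Wang et al. [9, 10]. Illés et al. [4] treated a whole class of directions, with a proximity measure and constants that depend on the direction. Recently, Ma et al. [6] gave a simple analysis of a modified Newton step for $P_*(\kappa)$-LCP, together with a deeper analysis that improves the dependence on $\kappa$ when $\kappa$ is large relative to $n$.

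The direction considered here is a different one. It comes from the kernel function $\psi(t)=2(t-1)-2\log t$, which was used for linear optimization in [11] and for weighted complementarity problems in [3]. Zhang, Zhong, Wu and Zhu [12] applied it to $P_*(\kappa)$-HLCP. Their main result, [12, Theorem 3.6], is the iteration bound $O((3+4\kappa)\sqrt n\log(n\mu^0/\varepsilon))$ for a specific threshold $\tau$ and update parameter $\theta$, given a strictly feasible start of proximity at most $\tau$. Theirs is the only earlier argument for this statement that we know of. It passes through a separate feasibility criterion, two-sided bounds on the inner product of the scaled directions, a bound on their componentwise product, and a lower bound on the smallest component of the new scaled iterate. It ends with an inequality involving nested radicals, whose verification is left to the reader.

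In this paper, we prove the same theorem without any of these steps. We observe that the midpoint of the two scaled new iterates is $e+h$, where $e$ is the all-one vector and $h$ is nonnegative and of second order in the proximity. The scaled iterates are then $e+h\pm z$, and their geometric mean lies between $e-z^2$ and $e+h$. A single bound on $e^Th+\|z\|^2$ therefore gives both positivity and quadratic convergence. The update of the barrier parameter costs one triangle inequality.

Several ingredients are known. Lemma 2.1 is a standard estimate going back to [5, Lemma 3.4], and we include its proof. Working with the sum and the difference of the scaled directions is also standard; see [2, 8]. The closest model for our argument is Darvay's analysis [2], extended to $P_*(\kappa)$-LCP in [9]. For his direction the midpoint is exactly $e$. Factorizations with factors $e\pm z$ also occur, for other steps, in [6, Section 3.1] and [7, Proposition 4.2]. Our contribution is to note that the direction of [12] has this form up to the nonnegative shift $h$, and to estimate the geometric mean directly rather than through its square.

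Section 2 recalls the algorithm, and Section 3 proves the theorem. Section 4 contains a counterexample to [12, Lemma 3.2], which is not needed for the proof. Section 5 concludes the paper.

We use the following notation. Products, quotients, powers and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A pair $(x,s)$ is *strictly feasible* if $Qx+Rs=q$ and $x,s>0$. It is an *$\varepsilon$-solution* if $Qx+Rs=q$, $x,s\ge0$ and $x^Ts\le\varepsilon$. We write

$$c:=3+4\kappa\ge3.$$

## 2. THE FULL-NEWTON STEP FEASIBLE IPM

This section describes the method of [12] and records the one consequence of (1.1) that we need.

**2.1. The central path and the search directions.** The central path consists of the strictly feasible pairs with $xs=\mu e$ for some $\mu>0$. Given $x,s>0$, $\mu>0$ and a displacement $(\Delta x,\Delta s)$, put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad d_x:=\frac{v\Delta x}{x},\qquad d_s:=\frac{v\Delta s}{s},\qquad w:=\frac{d_x+d_s}{2},\qquad z:=\frac{d_x-d_s}{2}.$$

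Since $-\psi'(t)=2(t^{-1}-1)$, the search direction induced by $\psi$ is defined by the linear system

$$Q\Delta x+R\Delta s=0,\qquad d_x+d_s=2(v^{-1}-e). \tag{2.1}$$

This is system (2.7) of [12].

**Lemma 2.1.** *Let $x,s>0$ and $\mu>0$. If $Q\Delta x+R\Delta s=0$, then*

$$\|z\|^2\le(1+4\kappa)\|w\|^2.$$

*In particular, (2.1) has a unique solution.*

*Proof.* We have $\Delta x_i\Delta s_i/\mu=w_i^2-z_i^2\le w_i^2$, so (1.1) gives $\|w\|^2-\|z\|^2+4\kappa\|w\|^2\ge0$. For the homogeneous version of the square system (2.1) we have $w=0$. Hence $z=0$, and so $\Delta x=\Delta s=0$. □

**2.2. The generic algorithm.** Proximity to the central path is measured by

$$\delta(x,s;\mu):=\|v-e\|.$$

**Algorithm 1** ([12]).

> **Input:** $\varepsilon>0$; $\tau,\theta\in(0,1)$; a strictly feasible pair $(x^0,s^0)$ and $\mu^0>0$ with $\delta(x^0,s^0;\mu^0)\le\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$.
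>
> **While** $x^Ts>\varepsilon$:
> 1. compute $(\Delta x,\Delta s)$ from (2.1);
> 2. replace $(x,s)$ by $(x^+,s^+):=(x+\Delta x,\,s+\Delta s)$;
> 3. replace $\mu$ by $\mu^+:=(1-\theta)\mu$.

## 3. ANALYSIS OF THE ALGORITHM

We first analyze one step at fixed $\mu$, and then count the iterations.

**3.1. Feasibility and local quadratic convergence of the full-Newton step.**

**Lemma 3.1.** *Let $(x,s)$ be strictly feasible, let $\mu>0$, and suppose that $\delta:=\delta(x,s;\mu)\le\frac1{2c}$. Then $(x^+,s^+)$ is strictly feasible and*

$$\delta(x^+,s^+;\mu)\le c\,\delta^2.$$

*Proof.* By (2.1), $Qx^++Rs^+=q$ and $w=(e-v)/v$. Thus $v+w=e+h$, where $h:=(e-v)^2/v\ge0$. Since $d_x=w+z$ and $d_s=w-z$,

$$x^+=\frac xv\,(e+h+z),\qquad s^+=\frac sv\,(e+h-z). \tag{3.1}$$

As $v\ge(1-\delta)e$, both $e^Th$ and $\|w\|^2$ are at most $\delta^2/(1-\delta)^2$. Moreover, $(1-\delta)^2\ge1-2\delta\ge(c-1)/c$. Hence Lemma 2.1 gives

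$$e^Th+\|z\|^2\le\frac{(c-1)\,\delta^2}{(1-\delta)^2}\le c\,\delta^2<1. \tag{3.2}$$

In particular, $|z_i|<1$ for all $i$, so $x^+,s^+>0$ by (3.1). Also by (3.1), the vector $v^+:=\sqrt{x^+s^+/\mu}$ equals $\sqrt{(e+h)^2-z^2}$, whence

$$e-z^2\le\sqrt{e-z^2}\le v^+\le e+h.$$

Therefore $\|v^+-e\|\le\sum_i|v_i^+-1|\le e^Th+\|z\|^2\le c\,\delta^2$. □

**3.2. Iteration bound.** The following result is [12, Theorem 3.6] with an explicit constant.

**Theorem 3.2.** *Let $\{Q,R\}$ be a $P_*(\kappa)$-pair with $\kappa\ge0$ and $n\ge1$, and let*

$$\tau=\frac{2^{1/4}}{3(3+4\kappa)},\qquad \theta=\frac{2}{5(3+4\kappa)\sqrt n}.$$

*Suppose that $(x^0,s^0)$ is strictly feasible and $\delta(x^0,s^0;\mu^0)\le\tau$. Then Algorithm 1 is well defined, and every iterate is strictly feasible with $\delta(x,s;\mu)\le\tau$. For $0<\varepsilon<n\mu^0$, the algorithm stops at an $\varepsilon$-solution after at most*

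$$2+\left\lceil\frac52\,(3+4\kappa)\sqrt n\,\log\frac{n\mu^0}{\varepsilon}\right\rceil$$

*iterations, and for $\varepsilon\ge n\mu^0$ after at most two. Its iteration complexity is thus $O\big((3+4\kappa)\sqrt n\log\frac{n\mu^0}{\varepsilon}\big)$.*

*Proof.* Put $\alpha:=\sqrt{1-\theta}$. From $1.189<2^{1/4}<1.2$ and $\theta\le2/15$ we get

$$c\tau<0.4,\qquad \tau<\theta\sqrt n<1.01\,\tau,\qquad \alpha>0.93.$$

Let $(x,s)$ be strictly feasible with $\delta(x,s;\mu)\le\tau$. By Lemmas 2.1 and 3.1, the pair $(x^+,s^+)$ is well defined and strictly feasible, and $\|v^+-e\|\le c\tau^2$. Since $1-\alpha=\theta/(1+\alpha)$,

$$\delta(x^+,s^+;\mu^+)=\frac{\|v^+-\alpha e\|}{\alpha}\le\frac1\alpha\left(c\tau^2+\frac{\theta\sqrt n}{1+\alpha}\right)\le\frac{\tau}{0.93}\left(0.4+\frac{1.01}{1.93}\right)<\tau.$$

The first assertion follows by induction.

Consequently, $\|v\|\le\sqrt n+\tau\le(1+\theta)\sqrt n$ at every iterate. After $k$ iterations,

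$$x^Ts=\mu\|v\|^2\le n\mu^0(1-\theta)^k(1+\theta)^2\le n\mu^0\exp\big(-(k-2)\theta\big).$$

This is at most $\varepsilon$ as soon as $k\ge2+\theta^{-1}\log(n\mu^0/\varepsilon)$. □

## 4. A COMPUTATIONAL EXAMPLE

The original argument relies on [12, Lemma 3.2], which asserts in particular that the full step is strictly feasible whenever $n\ge2$ and $\delta<2^{1/4}/(2^{1/4}+\sqrt c)$. Its proof starts from the equation $\|v^+-e\|=\|(v^+)^2-e\|/\|v^++e\|$, which does not hold in general. The following exact computation shows that the assertion itself can fail.

**Example 4.1.** Take $\mu=1$ and

$$Q=\begin{bmatrix}0&1/3\\-3&0\end{bmatrix},\qquad R=-I,\qquad x=s=\begin{bmatrix}3/4\\1\end{bmatrix},\qquad q=Qx+Rs.$$

If $Qa+Rb=0$, then $a_1b_1=a_1a_2/3$ and $a_2b_2=-3a_1a_2$. So (1.1) holds with $\kappa=2$, and $c=11$. The hypothesis of [12, Lemma 3.2] is met, because

$$\delta(x,s;1)=\frac14<\frac{2^{1/4}}{2^{1/4}+\sqrt{11}}=0.263\ldots.$$

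The solution of (2.1) is $\Delta x=(1/3,\,1)^T$, $\Delta s=(1/3,\,-1)^T$. Hence $s^+=(13/12,\,0)^T$, and the step is not strictly feasible.

This point has $\delta>1/(2c)>\tau$, so it does not conflict with Lemma 3.1 or Theorem 3.2.

## 5. CONCLUDING REMARKS

We proved the main theorem of [12] for its original parameters and starting condition, including the invariance of the neighborhood $\delta\le\tau$. No lemma of [12] and no result on the existence of the central path was used. The $P_*(\kappa)$ property enters only through Lemma 2.1. The kernel function enters only through $w=(e-v)/v$ and the resulting identity $v+w=e+(e-v)^2/v$, which reduces the analysis of a step to inequality (3.2).
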